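# A Short Proof of the Spectral Hypergraph Bounds on the Clique Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rota Bulò and Pelillo bounded the clique number $\omega$ of a graph from above and below by means of the leading H-eigenpair of its $k$-clique $(k+1)$-graph, for each $1\le k\le\omega$. The lower bound rests on an inequality of Sós and Straus. Its known proof first moves all the weight onto one clique, and then treats complete graphs by an argument recently supplied by Snellman. We give a short, self-contained proof of both bounds, in which the inequality is obtained directly for every graph. A count over a maximum clique selects a single vertex. Hölder's inequality at that vertex, used as in Snellman's proof, then completes an induction on $k$.

## 1 Introduction

Let $G=(V,E)$ be a finite simple graph with $V\neq\emptyset$. A *$k$-clique* is a set of $k$ pairwise adjacent vertices, and $\mathcal C_k(G)$ denotes the set of all $k$-cliques. The *clique number* $\omega(G)$ is the largest size of a clique, and a clique of that size is called *maximum*. We write $N(v)$ for the set of neighbors of $v$, and $\binom Xk$ for the family of $k$-subsets of a set $X$.

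Since $\omega(G)$ is hard even to approximate [1], it is useful to have bounds on it. Several spectral bounds are tied to the following result [2].

**Theorem 1 (Motzkin-Straus).** *The maximum of $\sum_{\{i,j\}\in E}x_ix_j$ over nonnegative vectors with sum $1$ is $\frac12\left(1-\frac1{\omega(G)}\right)$.*

Two of them are due to Wilf [3,4].

**Theorem 2 (Wilf).** *Let $\rho$ be the largest adjacency eigenvalue of $G$, and $\mathbf x_P$ a nonnegative eigenvector for $\rho$ of Euclidean length $1$. Then*

$$\frac{\|\mathbf x_P\|_1^2}{\|\mathbf x_P\|_1^2-\rho}\le\omega(G)\le\rho+1 .$$

Rota Bulò and Pelillo [5, Theorems 5 and 6] extended both bounds. For $1\le k\le\omega(G)$, they consider a hypergraph $H$ whose vertices are the $k$-cliques of $G$, with spectral radius $\rho(H)$ and Perron eigenvector $\mathbf x_P$ (see Sections 2 and 3). They prove that

$$\psi_k^{-1}\left(\frac{\rho(H)}{k!\,\|\mathbf x_P\|_k^{k+1}}\right)\le\omega(G)\le\frac{\rho(H)}{k!}+k,
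\qquad \psi_k(t)=(t-k)\binom tk^{-1/k}. \tag{1}$$

The upper bound needs only a test vector. The difficulty of the lower bound lies in a generalization of Theorem 1 by Sós and Straus [6], which [5] quotes without proof.

Sós and Straus use a Transfer Lemma to move weight between nonadjacent vertices until the support is a clique. Snellman [7] pointed out that they assert the remaining case, that of complete graphs, without an argument, and he supplied one. He applies Hölder's inequality and induction at every vertex. He then estimates the sum over the vertices by a further lemma, proved with the Hölder and Cauchy-Schwarz inequalities or with Jensen's inequality. This is the only earlier complete proof that we know. The related inequalities for vertex weights in [8,9] are also proved by reduction to a clique.

In this paper we prove (1) in full, including the Sós and Straus inequality. The point is that, at a maximizer, the maximum value can be read off at any one vertex of the support, and a one-line count finds a good vertex in any graph. This removes the Transfer Lemma, the separate theorem for complete graphs and the lemma for the sum over the vertices. Theorems 1 and 2 are not assumed, and follow as the case $k=1$.

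Several ingredients come from earlier work. The Hölder step is the one in [7, Section 2.3]. The homogeneity in the weights through a vertex, which we differentiate, is what underlies the transfer in [6]. For $k=1$ our count is the one in Turán's proof of his theorem [10], and similar averaging is common in Turán-type problems (see, e.g., [11, Lemma 3.1]). The passage to eigenvalues in Section 4 follows [5].

## 2 A Direct Proof of the Sós and Straus Theorem

Let $1\le k\le\omega(G)$. The *$k$-clique $(k+1)$-graph* of $G$ is the hypergraph $H$ with vertex set $\mathcal C_k(G)$ and one edge $\binom Tk$ for each $T\in\mathcal C_{k+1}(G)$. We index vectors by the $k$-cliques themselves, so that the *Lagrangian* of $H$ is

$$L_H(\mathbf x)=\sum_{T\in\mathcal C_{k+1}(G)}\ \prod_{S\in\binom Tk}x_S .$$

It is homogeneous of degree $k+1$. Let $\Delta_k=\{\mathbf x\ge\mathbf 0:\|\mathbf x\|_k=1\}$. For $C\subseteq V$, let $\mathbf 1_C$ be the vector with entry $1$ at the $k$-cliques contained in $C$ and $0$ elsewhere.

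**Theorem 3 (Sós-Straus).** *Let $G$ have clique number $\omega$, let $1\le k\le\omega$, and let $H$ be the $k$-clique $(k+1)$-graph of $G$. Then, for every $\mathbf x\ge\mathbf 0$,*

$$(k+1)\,L_H(\mathbf x)\le\psi_k(\omega)\,\|\mathbf x\|_k^{k+1}, \tag{2}$$

*with equality for $\mathbf x=\mathbf 1_C$ whenever $C$ is a maximum clique. In particular, the maximum of $L_H$ over $\Delta_k$ is $\binom{\omega}{k+1}\big/\binom{\omega}{k}^{(k+1)/k}$.*

We first record two properties of $\psi_k$.

**Lemma 1.** *On $[k,\infty)$ the function $\psi_k$ is continuous and strictly increasing, with $\psi_k(k)=0$. For $t\ge k\ge2$,*

$$\psi_k(t)^k=k\left(1-\frac kt\right)\psi_{k-1}(t-1)^{k-1}. \tag{3}$$

*Proof.* We have $\psi_k(t)^k=k!\prod_{j=0}^{k-1}\frac{t-k}{t-j}$. Each factor is continuous, strictly increasing and zero at $t=k$. Splitting off the factor with $j=0$ gives (3). ∎

*Proof (Theorem 3).* The statement on $\mathbf 1_C$ is the identity $(k+1)\binom\omega{k+1}=(\omega-k)\binom\omega k$. We prove (2) for all graphs by induction on $k$.

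Let $\mathbf x$ maximize $L_H$ over the compact set $\Delta_k$, and put $L=L_H(\mathbf x)$. By homogeneity, it suffices to show that $(k+1)L\le\psi_k(\omega)$. For $v\in V$, let $L_v$ be the sum of the terms of $L$ with $v\in T$, and put

$$d_v=\sum_{S\ni v}x_S^k,\qquad m_v=\sum_{S\subseteq N(v)}x_S^k ,$$

where $S$ ranges over $k$-cliques. Deleting the vertices with $d_v=0$ leaves $\mathbf x$ a maximizer with the same value, and leaves a clique number between $k$ and $\omega$. Since $\psi_k$ is increasing, we may assume that $d_v>0$ for all $v$.

*Choosing a vertex.* Let $C$ be a maximum clique. For any $k$-clique $S$, the vertices $v\in C$ with $S\subseteq N(v)$ lie outside $S$ and form a clique together with $S$, so there are at most $\omega-k$ of them. Hence $\sum_{v\in C}m_v\le\omega-k$, and we can fix $v\in C$ with

$$m_v\le1-\frac k\omega . \tag{4}$$

*Reading off the maximum at $v$.* For $s>-1$, multiply every $x_S$ with $v\in S$ by $(1+s)^{1/k}$. Each term of $L_v$ has exactly $k$ such factors, and the other terms of $L$ have none. Maximality and homogeneity therefore give

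$$L+sL_v\le L\,(1+sd_v)^{(k+1)/k}.$$

The two sides agree at $s=0$, so their derivatives agree there:

$$kL_v=(k+1)L\,d_v . \tag{5}$$

If $k=1$, then $L_v=d_vm_v$. So (4) and (5) give $2L=m_v\le1-1/\omega=\psi_1(\omega)$, as required.

*Passing to the neighborhood of $v$.* Let $k\ge2$. The graph $G'$ induced on $N(v)$ has clique number $\omega-1$. Let $H'$ be its $(k-1)$-clique $k$-graph, and put $y_R=x_{R\cup\{v\}}^{k/(k-1)}$ for $R\in\mathcal C_{k-1}(G')$. Then $\|\mathbf y\|_{k-1}^{k-1}=d_v$. By Hölder's inequality with exponents $k$ and $k/(k-1)$,

$$L_v=\sum_{S\in\mathcal C_k(G')}x_S\prod_{R\in\binom S{k-1}}x_{R\cup\{v\}}\ \le\ m_v^{1/k}\,L_{H'}(\mathbf y)^{(k-1)/k}.$$

Combining this with (4), the induction hypothesis for $G'$, and (3), we obtain

$$(kL_v)^k\le k\,m_v\big(kL_{H'}(\mathbf y)\big)^{k-1}\le k\left(1-\frac k\omega\right)\psi_{k-1}(\omega-1)^{k-1}d_v^k=\big(\psi_k(\omega)\,d_v\big)^k .$$

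Since $d_v>0$, equation (5) now gives $(k+1)L\le\psi_k(\omega)$. ∎

## 3 Tools from Spectral Hypergraph Theory

Let $H$ be as in Section 2. Its *adjacency tensor* has order $k+1$, with entry $1$ when the indices form an edge and $0$ otherwise. Following Lim [12] and Qi [13], a real number $\lambda$ is an *eigenvalue* (or *H-eigenvalue*) of this tensor, with real *eigenvector* $\mathbf x\ne\mathbf 0$, if

$$k!\,\partial_SL_H(\mathbf x)=\lambda x_S^k\qquad\text{for all }S\in\mathcal C_k(G). \tag{6}$$

The *spectral radius* $\rho(H)$ is the largest eigenvalue. A *Perron eigenvector* is an eigenvector for $\rho(H)$ with $\|\mathbf x\|_{k+1}=1$. We write $|\mathbf x|$ for the vector with entries $|x_S|$.

We need the standard variational description of $\rho(H)$, and include its proof for completeness.

**Lemma 2.** *The largest eigenvalue exists, and every Perron eigenvector $\mathbf x_P$ satisfies*

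$$\rho(H)=(k+1)!\max_{\|\mathbf x\|_{k+1}=1}L_H(\mathbf x)=(k+1)!\,L_H(|\mathbf x_P|).$$

*Proof.* Let $M$ be the maximum. Since $L_H(\mathbf x)\le L_H(|\mathbf x|)$, it is attained at some $\mathbf z\ge\mathbf 0$. By Lagrange multipliers, $\mathbf z$ satisfies (6) for some $\lambda$. Multiplying by $z_S$ and summing over $S$ gives $\lambda=(k+1)!\,M$.

Now let $(\lambda,\mathbf x)$ be any eigenpair with $\|\mathbf x\|_{k+1}=1$. By (6), $|\lambda|\,|x_S|^k\le k!\,\partial_SL_H(|\mathbf x|)$. Multiplying by $|x_S|$ and summing gives

$$|\lambda|\le(k+1)!\,L_H(|\mathbf x|)\le(k+1)!\,M .$$

Hence $\rho(H)=(k+1)!\,M$, and both inequalities are equalities when $\lambda=\rho(H)$. ∎

## 4 The Bounds on the Clique Number

We can now prove the two halves of (1).

**Theorem 4 (Upper Bound).** *Let $G$ be a graph, let $1\le k\le\omega(G)$, and let $H$ be the $k$-clique $(k+1)$-graph of $G$. Then*

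$$\omega(G)\le\frac{\rho(H)}{k!}+k .$$

*Proof.* Let $C$ be a maximum clique and $\omega=|C|$. By Lemma 2 and homogeneity,

$$\rho(H)\ge(k+1)!\,\frac{L_H(\mathbf 1_C)}{\|\mathbf 1_C\|_{k+1}^{k+1}}=(k+1)!\,\frac{\binom\omega{k+1}}{\binom\omega k}=k!\,(\omega-k).\qquad ∎$$

**Theorem 5 (Lower Bound).** *Let $G$ be a graph, let $1\le k\le\omega(G)$, and let $H$ be the $k$-clique $(k+1)$-graph of $G$. Then, for every Perron eigenvector $\mathbf x_P$ of $H$,*

$$\omega(G)\ge\psi_k^{-1}\left(\frac{\rho(H)}{k!\,\|\mathbf x_P\|_k^{k+1}}\right),$$

*where $\psi_k^{-1}$ is the inverse of $\psi_k$ on $[k,\infty)$.*

*Proof.* Write $\omega=\omega(G)$. By Lemma 2 and Theorem 3,

$$0\le\frac{\rho(H)}{k!\,\|\mathbf x_P\|_k^{k+1}}=\frac{(k+1)\,L_H(|\mathbf x_P|)}{\|\mathbf x_P\|_k^{k+1}}\le\psi_k(\omega).$$

By Lemma 1, $\psi_k^{-1}$ is defined and increasing on $[0,\psi_k(\omega)]$. Applying it proves the bound. ∎

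For $k=1$ we have $H=G$ and $\psi_1^{-1}(y)=1/(1-y)$, so Theorems 4 and 5 reduce to Theorem 2. For $k=\omega(G)$ the hypergraph has no edges, and both bounds equal $\omega(G)$.

## 5 Conclusions

We have proved the bounds of Rota Bulò and Pelillo for every graph and every $1\le k\le\omega(G)$, using only elementary calculus and Hölder's inequality. The simplification is in the proof of the Sós and Straus theorem, where the count (4) and the identity (5) reduce the problem to the neighborhood of one vertex. The argument also explains the constant: each step of the induction contributes the factor $k(1-k/\omega)$ in (3), with $1-k/\omega$ coming from the count over a maximum clique.
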